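\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\Xn}{\mathcal X_n}
\newcommand{\D}{D_\phi}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Bregman Iterations in Banach Spaces:\\
A Corrected Convergence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many stochastic algorithms take relaxed steps toward random half-spaces. Combettes and Madariaga proved a general convergence theorem for such iterations in Hilbert spaces, and Zhang et al.\ (arXiv:2509.14216, Theorem~3.1) stated an extension to Legendre potentials on reflexive Banach spaces. That extension is false as printed, already on the real line. This paper (i) gives a corrected version of every part of the statement, with a short proof from textbook facts; (ii) recovers the whole Hilbert-space theorem as a special case, by a simpler argument; and (iii) shows by counterexamples that none of the corrections can be omitted. In particular, the Bregman--Fej\'er inequality holds for all exact half-space steps only if the potential is $1$-strongly convex, and even then the weak convergence assertion fails in $L^{4/3}$.
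\end{abstract}

\section{Introduction}

Random projection methods and stochastic fixed-point schemes often share one pattern: sample a half-space that contains the solution set on average, and step toward it. Zhang et al.\ \cite{Z} take this step in the dual of a Banach space, using a Legendre potential $\phi$. Their main result, \cite[Theorem~3.1]{Z}, asserts a Bregman--Fej\'er inequality together with boundedness and convergence statements.

That theorem cannot be proved as printed. Take $X=\R$, $\phi(x)=x^2/6$, the solution set $Z=\{0\}$ and $G_0=1$. At step $n$ use the half-line $\{z:zG_n\le0\}$, relaxation $1$ and zero tolerance. All the assumptions of \cite{Z} hold, and the update reads
\begin{equation}\label{eq:first}
G_{n+1}/3=G_n/3-G_n,\qquad\text{so that}\qquad G_n=(-2)^n .
\end{equation}
The Bregman distance to the solution, asserted to be nonincreasing, quadruples at every step. What we prove is therefore a corrected statement about the same update.

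\paragraph{Contributions.}
\begin{itemize}
\item A \textbf{corrected theorem} (Theorem~\ref{thm:main}), whose parts are numbered as in \cite{Z}. It allows nonconvex solution sets and relaxations larger than $2$, and it contains \cite[Theorem~3.2]{CM}.
\item A \textbf{short proof} (Appendix~\ref{app:main}), consisting of one pathwise inequality, one stopped supermartingale and one uniform integrability estimate. It quotes no lemma of \cite{Z} and no convergence theorem for Fej\'er sequences.
\item A \textbf{counterexample for each correction} (Section~\ref{sec:analysis}), and a characterization of the potentials for which the update is Bregman--Fej\'er.
\end{itemize}

\section{Related Work}

\subsection{Stochastic quasi-Fej\'er sequences}
Almost sure convergence in this area goes back to the almost-supermartingale theorem of Robbins and Siegmund \cite{RS}. We write out their stopping argument in the case we need. The use of a countable dense set of solutions to obtain a single null set follows Combettes and Pesquet \cite[Proposition~2.3]{CP}.

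\subsection{Bregman monotonicity and mirror steps}
Our one-step estimate is the standard one for mirror descent \cite{BT}. It appears for half-space steps in Lorenz, Sch\"opfer and Wenger \cite[Lemma~2.4 and Theorem~2.8]{LSW}, and for stochastic block steps in $\R^d$ in \cite{ZCWZ}. Bregman monotone sequences were introduced by Bauschke, Borwein and Combettes \cite{BBC}. Two deterministic arguments that we use can be found in Nguyen \cite{N}: a weakly sequentially continuous gradient forces a unique weak cluster point (Proposition~2.7 and Example~2.9), and bounded Bregman distances force bounded gradients (proof of Proposition~2.12). Our $L^{4/3}$ example adapts the asymmetric two-valued functions of Opial \cite{O}.

\subsection{Recent stochastic frameworks}
The closest earlier result is the Hilbert-space theorem of Combettes and Madariaga \cite[Theorem~3.2]{CM}. Its list of conclusions is the one adapted in \cite{Z}, and conditions (H2) and (H3) below come from its hypotheses. Particular stochastic Bregman methods in reflexive spaces are analyzed in \cite{BCCL,SMF}.

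\subsection{Position relative to prior work}
We know of no earlier valid proof of a Banach-space version of the full theorem, so we compare with the proof in \cite{CM}, whose outline \cite{Z} follows. There are two simplifications. First, that proof reaches random reference points through a norm-controlled approximation by simple functions and conditional dominated convergence. Here the increment is affine in the reference point, so a random point is just substituted. Second, one domination estimate gives all three statements on $L^1$ and weak $L^2$ convergence, with no extraction of weakly convergent subsequences in $L^2$. The remaining ingredients are those credited above, and we prove them in place.

\section{Main Results}\label{sec:main}
Appendix~\ref{app:prelim} contains the notation and Assumption~\ref{ass}, which is in force throughout. We write $C=\operatorname{int}\operatorname{dom}\phi$.

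\subsection{The Abstract Iteration}

\begin{algorithm}[h]
\caption{The stochastic Bregman update of \cite{Z}}\label{alg}
\begin{algorithmic}[1]
\State Take $G_0\in L^2(\mathcal F;C)$.
\For{$n=0,1,\dots$}
\State Take $\lambda_n\in L^\infty(\mathcal F;(0,\infty))$, $u_n^*\in L^2(\mathcal F;X^*)$ and $\eta_n\in L^1$ with $1_{[u_n^*\ne0]}\,\eta_n/\|u_n^*\|_*\in L^2$.
\State Put $U_n=(\ip{G_n}{u_n^*}-\eta_n)^+/\|u_n^*\|_*^2$, with $U_n=0$ where $u_n^*=0$, and $d_n=U_nu_n^*$.
\State Define $G_{n+1}$ by $\nabla\phi(G_{n+1})=\nabla\phi(G_n)-\lambda_nd_n$.
\EndFor
\end{algorithmic}
\end{algorithm}

In \cite{Z} the half-spaces are tied to $Z$ by tolerances $Y_n(\cdot,z)\ge0$ with $\sum_nEY_n(\cdot,z)<\infty$ and, almost surely,
\begin{equation}\tag{P}\label{eq:P}
\ip{z}{E[d_n\mid\Xn]}-E[U_n\eta_n\mid\Xn]\le Y_n(\cdot,z)\qquad\text{for all }z\in Z.
\end{equation}
The statement in \cite{Z} leaves the nonnegative descent term $\Theta_n$ unspecified. We set
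\[
\Theta_n=\tfrac12\|d_n\|_*^2,\qquad \xi_n=\lambda_n(2-\lambda_n)\Theta_n,
\]
and use the following hypotheses, of which (H2) takes the place of \eqref{eq:P}.
\begin{itemize}
\item[(H1)] $\D(y,x)\ge\frac12\|y-x\|^2$ for all $x,y\in C$.
\item[(H2)] For every $n$, almost surely,
\[
\ell_n(z):=\ip{z}{E[\lambda_nd_n\mid\Xn]}-E[\lambda_nU_n\eta_n\mid\Xn]\le Y_n(\cdot,z)\qquad\text{for all }z\in Z.
\]
\item[(H3)] For every $n$, $E[\xi_n\mid\Xn]\ge0$ almost surely.
\end{itemize}
As in condition (SA5) of \cite{Z}, the null set does not depend on $z$. If $Y_n$ is continuous in $z$, it suffices to check each $z$ separately, since $Z$ is separable.

\begin{Theorem}[Bregman--Fej\'er inequality and convergence]\label{thm:main}
Let $(G_n)$ be produced by Algorithm~\ref{alg}, and assume (H1) and (H2).
\begin{enumerate}[(i)]
\item (Well-definedness) Every $G_n$ belongs to $L^2(\mathcal F;C)$.
\item (Fixed reference point) For all $n$ and $z\in Z$,
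\[
E[\D(z,G_{n+1})\mid\Xn]\le\D(z,G_n)-E[\xi_n\mid\Xn]+Y_n(\cdot,z)\quad\text{a.s.}
\]
\item (Random reference point) This remains true for $z\in L^2(\Xn;Z)$.
\item (Mean inequality) If $z\in L^2(\Xn;Z)$ and $Y_n(\cdot,z)$ is measurable, then, with $+\infty$ allowed,
\[
E\D(z,G_{n+1})\le E\D(z,G_n)-E\xi_n+EY_n(\cdot,z).
\]
\item (Almost sure behavior) Assume (H3), and $\sum_nY_n(\cdot,z)<\infty$ a.s.\ for each $z\in Z$. Outside a single null set:
\begin{itemize}
\item[(a)] $(G_n)$, $(\nabla\phi(G_n))$ and all the sequences $(\D(z,G_n))$, $z\in Z$, are bounded;
\item[(b)] $(\D(z,G_n))$ converges for every $z\in Z$;
\item[(c)] $\sum_nE[\xi_n\mid\Xn]<\infty$;
\item[(d)] if $\mathfrak W(G_n)\subset Z$ and $\nabla\phi$ is weakly sequentially continuous at each point of $Z$, then $(G_n)$ converges weakly to a point of $Z$;
\item[(e)] if $\mathfrak S(G_n)\cap Z\ne\varnothing$, then $(G_n)$ converges strongly to a point of $Z$;
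\item[(f)] the same holds if $\mathfrak S(G_n)\ne\varnothing$ and $\mathfrak W(G_n)\subset Z$.
\end{itemize}
When the hypothesis of (d), (e) or (f) holds a.s., the limit is a $Z$-valued random variable.
\item (Behavior in the mean) Assume (H3), $\sum_nEY_n(\cdot,z)<\infty$ for each $z\in Z$, and $E\D(z_0,G_0)<\infty$ for some $z_0\in Z$. Then:
\begin{itemize}
\item[(a)] $(G_n)$ is bounded in $L^2$;
\item[(b)] if $z\in L^2(\mathcal F;Z)$ and $\phi(z)\in L^1$, then $\D(z,G_n)^{1/2}$ converges in $L^1$;
\item[(c)] $\sum_nE\xi_n<\infty$; moreover $\sum_n|\xi_n|<\infty$ a.s.\ if $\lambda_n\le2$ for all $n$, or if $E\xi_n\ge\kappa E\Theta_n$ for some $\kappa>0$ and all $n$;
\item[(d)] if $G_n\rightharpoonup G$ a.s., then $G\in L^2(\mathcal F;X)$ and $G_n\rightharpoonup G$ in $L^2$;
\item[(e)] if $G_n\to G$ a.s., then $G_n\to G$ in $L^1$ and (d) applies; conversely, convergence in $L^1$ to a $Z$-valued $G$ implies $G_n\to G$ a.s.
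\end{itemize}
\end{enumerate}
\end{Theorem}

\paragraph{The Hilbert case.}
Let $X$ be a Hilbert space and $\phi=\frac12\|\cdot\|^2$, so that $\D(z,x)=\frac12\|z-x\|^2$. Then (H1), the weak continuity in (v)(d), and the integrability of $\D(z_0,G_0)$ and $\phi(z)$ in (vi) are automatic. Every direction $d_n\in L^2$ can occur, by \eqref{eq:any} below. Conditions (H2) and (H3) are the two requirements of \cite[Algorithm~3.1]{CM}, whose tolerance is $\delta_n=2Y_n$. Thus Theorem~\ref{thm:main} gives all of \cite[Theorem~3.2]{CM} under its own hypotheses.

\subsection{Super Relaxations and Relaxations Bounded by 2}
For the two relaxation rules of \cite[Algorithms~2 and~3]{Z}, hypotheses (H2) and (H3) follow from the printed condition.

\begin{Proposition}[Embedding]\label{prop:embed}
Assume (H1) and \eqref{eq:P}. Suppose that for each $n$ either
\begin{enumerate}[(a)]
\item $\lambda_n$ is independent of $\sigma(\Xn,u_n^*,\eta_n)$ and $E[\lambda_n(2-\lambda_n)]\ge0$, or
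\item $\lambda_n$ is $\Xn$-measurable and $\lambda_n\le2$.
\end{enumerate}
Then (H3) holds, and (H2) holds with tolerance $2Y_n$. In case (a), $E\xi_n=E[\lambda_n(2-\lambda_n)]\,E\Theta_n$.
\end{Proposition}

\section{Analysis of the Corrections}\label{sec:analysis}
Table~\ref{tab} lists the corrections made to \cite[Theorem~3.1]{Z}. The proofs for this section are in Appendix~\ref{app:sharp}.

\begin{table}[h]
\centering
\caption{Corrections, and the examples that require them.}\label{tab}
\begin{tabular}{lll}
\toprule
Part & Correction & Proposition\\
\midrule
hypotheses & strong convexity (H1) & \ref{prop:nec}, \ref{prop:three}\\
hypotheses & $\lambda_n$ inside the half-space condition (H2) & \ref{prop:three}\\
(v), (vi) & sign condition (H3) & \ref{prop:three}\\
(iv), (vi)(b) & Bregman quantities in place of norms & \ref{prop:rest}(a), (b)\\
(v)(d) & weak continuity of $\nabla\phi$ & \ref{prop:rest}(c)\\
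(vi) & $E\D(z_0,G_0)<\infty$ & \ref{prop:rest}(d)\\
(vi)(e) & $Z$-valued limit in the converse & \ref{prop:rest}(e)\\
(vi)(c) & extra condition for pathwise summability & \ref{prop:rest}(f)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Three Hypotheses}

\begin{Proposition}[Strong convexity is necessary]\label{prop:nec}
Condition (H1) holds if and only if $\D(z,G_1)\le\D(z,G_0)$ for every deterministic step of Algorithm~\ref{alg} with $\lambda_0\in(0,2)$ and every $z\in C$ with $\ip z{u_0^*}\le\eta_0$.
\end{Proposition}

So no choice of $\Theta_n\ge0$ makes part (ii) valid for a potential that violates (H1).

\begin{Proposition}[No hypothesis is redundant]\label{prop:three}
For each of (H1), (H2) and (H3), there is a run on $X=\R$ with $Z=\{0\}$ and $Y_n=0$ that satisfies the other two and all the assumptions of \cite{Z}, and for which $|G_n|\to\infty$ a.s.
\end{Proposition}

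\subsection{The Individual Conclusions}

\begin{Proposition}[Failures that persist]\label{prop:rest}
Each of the following occurs for some run that satisfies (H1)--(H3) and all the assumptions of \cite{Z}, with summable deterministic tolerances independent of $z$.
\begin{enumerate}[(a)]
\item $Z=\{0\}$, $\lambda_0=1$, $Y_0=0$ and $\|G_1\|_{L^2}>\|G_0\|_{L^2}$.
\item $Z=\{0\}$, and $(\|G_n\|_{L^1})$ is bounded but does not converge.
\item $X=L^{4/3}[0,1]$, $Z$ is a line and $\mathfrak W(G_n)\subset Z$, but $(G_n)$ does not converge weakly.
\item $\|G_n\|_{L^2}\to\infty$.
\item $(G_n)$ converges in $L^1$ but diverges a.s.
\item The relaxations satisfy Proposition~\ref{prop:embed}(a), but $\sup_N\sum_{n<N}\xi_n=\infty$ a.s.
\end{enumerate}
Except in (d), $G_0$ is deterministic.
\end{Proposition}

\section{Conclusion and Outlook}
\begin{itemize}
\item \textbf{The printed theorem.} It is false, and adding strong convexity alone does not repair it.
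\item \textbf{The corrected theorem.} Every part has a valid counterpart, and one short argument covers both Banach and Hilbert spaces.
\end{itemize}
\noindent\textbf{Outlook.} By Proposition~\ref{prop:nec}, more general potentials need a different step length. The later results of \cite{Z} that rely on its Theorem~3.1 need separate examination, and we make no claim about them.

\appendix

\section{Notation and Preliminaries}\label{app:prelim}

\subsection{Notation}
The probability space is $(\Omega,\mathcal F,P)$. We write $L^p(\mathcal G;A)$ for the $\mathcal G$-measurable, $p$-integrable random variables with values in $A$. The sets of weak and strong sequential cluster points of $(G_n)$ are $\mathfrak W(G_n)$ and $\mathfrak S(G_n)$. The Fenchel conjugate of $\phi$ is $\phi^*$, and
\[
\D(y,x)=\phi(y)-\phi(x)-\ip{y-x}{\nabla\phi(x)}\ge0\qquad(x,y\in C).
\]

\subsection{Preliminary Results}
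Expanding the definition gives, for $w,x,y,z\in C$,
\begin{align}
\D(z,y)&=\D(z,x)+\D(x,y)+\ip{z-x}{\nabla\phi(x)-\nabla\phi(y)},\label{eq:three}\\
\D(z,x)&=\D(w,x)+\phi(z)-\phi(w)-\ip{z-w}{\nabla\phi(x)}.\label{eq:shift}
\end{align}
Besides basic integration theory, the proof of Theorem~\ref{thm:main} uses the following textbook facts.
\begin{itemize}
\item A proper lower semicontinuous convex function on a Banach space is continuous on the interior of its domain.
\item If $X$ is separable and reflexive, then so is $X^*$, bounded sequences have weakly convergent subsequences, weakly measurable maps into $X$ are measurable (Pettis), and $L^2(\mathcal F;X)^*=L^2(\mathcal F;X^*)$.
\item A nonnegative supermartingale converges a.s.\ to a finite limit (Doob).
\item A uniformly integrable sequence that converges a.s.\ converges in $L^1$ (Vitali).
\end{itemize}

\subsection{Standing Assumptions}
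\begin{Assumption}\label{ass}
$X$ is a separable reflexive real Banach space. The function $\phi:X\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. It is G\^ateaux differentiable on $C$, and $\nabla\phi:C\to X^*$ is bijective. The set $Z\subset C$ is nonempty and closed. The iterates are adapted to the filtration $(\Xn)$, for instance $\Xn=\sigma(G_0,\dots,G_n)$.
\end{Assumption}
All of this is assumed in \cite{Z}. The inclusion $Z\subset C$ is required there by the definition of $\D$, and is stated at the start of the proof of the main theorem.

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:main} (Main Results)}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{(i) Well-definedness.}
Taking $z=y$ in \eqref{eq:three} gives
\[
\D(x,y)+\D(y,x)\le\|x-y\|\,\|\nabla\phi(x)-\nabla\phi(y)\|_* .
\]
Apply (H1) to both terms on the left, or to the second only and use $ab-a^2/2\le b^2/2$. This yields
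\begin{equation}\label{eq:lip}
\|x-y\|\le\|\nabla\phi(x)-\nabla\phi(y)\|_*,\qquad
\D(x,y)\le\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|_*^2 .
\end{equation}
Thus $(\nabla\phi)^{-1}$ is continuous. The map $\nabla\phi$ is measurable by Pettis's theorem, since each $\ip h{\nabla\phi(\cdot)}$ is a limit of difference quotients. So the iterates are measurable. If $G_n\in L^2$, then
\[
\|d_n\|_*\le\|G_n\|+1_{[u_n^*\neq0]}|\eta_n|/\|u_n^*\|_*\in L^2
\quad\text{and}\quad\|G_{n+1}-G_n\|\le\lambda_n\|d_n\|_* ,
\]
so $G_{n+1}\in L^2$.

\paragraph{(ii)--(iv) One pathwise inequality.}
The definition of $U_n$ gives
\begin{equation}\label{eq:U}
U_n\eta_n=\ip{G_n}{d_n}-\|d_n\|_*^2\in L^1 .
\end{equation}
By \eqref{eq:three}, \eqref{eq:lip} and \eqref{eq:U}, for every outcome and every $z\in C$,
\begin{equation}\label{eq:path}
\begin{aligned}
\D(z,G_{n+1})&\le\D(z,G_n)+\tfrac12\lambda_n^2\|d_n\|_*^2+\lambda_n\ip{z-G_n}{d_n}\\
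&=\D(z,G_n)-\xi_n+\ip z{\lambda_nd_n}-\lambda_nU_n\eta_n .
\end{aligned}
\end{equation}
Substitute any $z\in L^2(\Xn;Z)$. The left side is nonnegative, $\D(z,G_n)$ is finite and $\Xn$-measurable, and the other terms are integrable. Conditioning on $\Xn$ and pulling $z$ out of the pairing gives
\begin{equation}\label{eq:cond}
E[\D(z,G_{n+1})\mid\Xn]\le\D(z,G_n)-E[\xi_n\mid\Xn]+\ell_n(z).
\end{equation}
With (H2) this is (ii) and (iii). Taking expectations gives (iv).

\paragraph{(v)(a)--(c) One supermartingale.}
Fix $z\in Z$, and put $D_n=\D(z,G_n)$, $v_n=E[\xi_n\mid\Xn]\ge0$ and $e_n=\ell_n(z)^+\le Y_n(\cdot,z)$. These sequences are adapted. For $c\in\mathbb N$ let
\[
M_n=D_n+\sum_{k<n}(v_k-e_k),\qquad\tau=\inf\Big\{n\ge0:D_0+\sum_{k\le n}e_k>c\Big\}.
\]
The process $1_{[\tau>0]}(c+M_{n\wedge\tau})$ is nonnegative and starts at a value at most $2c$. By \eqref{eq:cond} it is a supermartingale, so it converges a.s. Since $\sum e_k<\infty$ a.s., almost every outcome has $\tau=\infty$ for some $c$. Hence $D_n+\sum_{k<n}v_k$ converges a.s. Both summands are nonnegative and the second is nondecreasing, so both converge. This proves (c), and the a.s.\ convergence of $\D(z,G_n)$ for each fixed $z$.

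Now fix $z_0\in Z$ and put $R_n=(1+\D(z_0,G_n))^{1/2}$. Choose $r>0$ such that the closed ball of radius $r$ about $z_0$ lies in $C$ and $\phi\le\phi(z_0)+1$ on it. For $\|h\|\le r$, identity \eqref{eq:shift} gives $0\le\D(z_0+h,G_n)\le R_n^2-\ip h{\nabla\phi(G_n)}$. Together with (H1), this shows
\begin{equation}\label{eq:R}
\|\nabla\phi(G_n)\|_*\le R_n^2/r,\qquad\|G_n-z_0\|\le\sqrt2\,R_n .
\end{equation}
Discard a null set so that $\D(z,G_n)$ converges for all $z$ in a countable dense subset of $Z$ containing $z_0$, and fix a remaining outcome. By \eqref{eq:R}, $(G_n)$ is bounded and $K=\sup_n\|\nabla\phi(G_n)\|_*$ is finite. The affine functions $z\mapsto\D(z,G_n)-\phi(z)$ are $K$-Lipschitz and converge on a dense subset of $Z$, hence on all of $Z$. This proves (a) and (b). Write $L(z)=\lim_n\D(z,G_n)$.

\paragraph{(v)(d)--(f) Cluster points.}
For (d), let $a,b\in\mathfrak W(G_n)\subset Z$. Pass to the limit in \eqref{eq:shift} along a subsequence converging weakly to $a$. This gives $L(b)=L(a)+\D(b,a)$, and symmetrically $L(a)=L(b)+\D(a,b)$. Hence $a=b$ by (H1). A bounded sequence in $X$ with only one weak sequential cluster point converges weakly.

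For (e), let $G_{n_k}\to a\in Z$. Then
\[
\D(a,G_{n_k})\le\phi(a)-\phi(G_{n_k})+K\|a-G_{n_k}\|\to0 .
\]
So $L(a)=0$, and $G_n\to a$ by (H1). Part (f) follows because $\mathfrak S(G_n)\subset\mathfrak W(G_n)$. Almost sure weak limits are measurable by Pettis's theorem.

\paragraph{(vi) One integrability estimate.}
The hypotheses of (v) hold. Define $R_n$ using the point $z_0$ given in (vi). Summing (iv) gives
\[
ER_n^2+\sum_{k<n}E\xi_k\le ER_0^2+\sum_kEY_k(\cdot,z_0)<\infty .
\]
Since $E\xi_k\ge0$, the sequence $(R_n)$ is bounded in $L^2$ and $\sum E\xi_k<\infty$. Now (a) follows from \eqref{eq:R}. If $\lambda_n\le2$, then $|\xi_n|=\xi_n$. If $E\xi_n\ge\kappa E\Theta_n$, then $\xi_n^+\le\Theta_n$ gives $E|\xi_n|\le2E\xi_n^+\le2E\xi_n/\kappa$. In both cases $\sum E|\xi_n|<\infty$, which proves (c).

For the other parts, observe that
\begin{equation}\label{eq:UI}
\text{if $f_n$ converges a.s.\ and $|f_n|\le HR_n$ with $H\in L^2$, then $f_n$ converges in $L^1$.}
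\end{equation}
Indeed, $E[1_A|f_n|]\le\|1_AH\|_{L^2}\sup_k\|R_k\|_{L^2}$ for every event $A$, so Vitali's theorem applies.

For (b), take $f_n=\D(z,G_n)^{1/2}$, which converges a.s.\ by (v)(b). By \eqref{eq:shift} and \eqref{eq:R}, we may use $H^2=1+|\phi(z)-\phi(z_0)|+\|z-z_0\|/r$.

For (d), $\|G\|\le\liminf\|G_n\|$ and Fatou's lemma give $G\in L^2$. Given $w\in L^2(\mathcal F;X^*)$, apply \eqref{eq:UI} with $f_n=\ip{G_n-z_0}w$ and $H=\sqrt2\|w\|_*$. This gives $E\ip{G_n}w\to E\ip Gw$.

For (e), we have $G\in L^2$ by (d), and \eqref{eq:UI} applies with $f_n=\|G_n-G\|$ and $H=\sqrt2+\|G-z_0\|$. Conversely, if $G_n\to G$ in $L^1$ and $G$ is $Z$-valued, then a subsequence converges to $G$ a.s., and (v)(e) applies. \qed

\subsubsection{Proof of Proposition~\ref{prop:embed}}
Let $m_n=E[\lambda_n\mid\Xn]$. In both cases $\ell_n(z)$ equals $m_n$ times the left side of \eqref{eq:P}, and
\[
E[\xi_n\mid\Xn]=E[\lambda_n(2-\lambda_n)\mid\Xn]\;E[\Theta_n\mid\Xn]\ge0 .
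\]
In case (a) the first factor is constant. Finally, $m_n^2\le E[\lambda_n^2\mid\Xn]\le2m_n$, so $0<m_n\le2$. \qed

\subsection{Proofs of Section~\ref{sec:analysis} (Analysis of the Corrections)}\label{app:sharp}
Any $d_n\in L^2(\mathcal F;X^*)$ is produced by Algorithm~\ref{alg} from the admissible data
\begin{equation}\label{eq:any}
u_n^*=d_n,\qquad\eta_n=\ip{G_n}{d_n}-\|d_n\|_*^2 ,
\end{equation}
for which $U_n=1$ wherever $d_n\ne0$. We may therefore specify a run by its directions $d_n$. By \eqref{eq:U}, the left side of \eqref{eq:P} is $E[\ip{z-G_n}{d_n}+\|d_n\|_*^2\mid\Xn]$.

\subsubsection{Proof of Proposition~\ref{prop:nec}}
If (H1) holds, the inequality follows from \eqref{eq:path}. We prove the converse.

\paragraph{A local bound.}
Let $x\in C$ and $x^*=\nabla\phi(x)$. Let $p\in X^*$ be so small that the closed ball of radius $\|p\|_*$ about $x$ lies in $C$. For $\lambda\in(1,2)$, take the step from $G_0=x$ with $d=-p/\lambda$, so that $\nabla\phi(G_1)=x^*+p$. By reflexivity there is $j\in X$ with $\|j\|=\|d\|_*$ and $\ip jd=\|d\|_*^2$. The point $z=x-j$ lies in $C$ and satisfies $\ip z{u_0^*}=\eta_0$. The assumed inequality and \eqref{eq:three} give $\D(x,G_1)\le\|p\|_*^2/\lambda$. Write the left side in terms of $\phi^*$ and let $\lambda\uparrow2$:
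\begin{equation}\label{eq:smooth}
\phi^*(x^*+p)-\phi^*(x^*)-\ip xp\le\tfrac12\|p\|_*^2 .
\end{equation}

\paragraph{From local to global.}
Since $\nabla\phi$ is onto, $\phi^*$ is finite, and \eqref{eq:smooth} holds at every $x^*$ for small $p$. For arbitrary $p$, the function $g(t)=\frac12t^2\|p\|_*^2-\phi^*(x^*+tp)$ is therefore continuous, and at each $t$ it satisfies $g(t+s)+g(t-s)\ge2g(t)$ for small $s$. It follows that $g$ is convex: if $g$ exceeded one of its chords, this inequality would fail at the rightmost maximizer of the difference. The bound $g(t)\ge g(0)-t\ip xp$, valid near $0$, thus holds for all $t$. Taking $t=1$ proves \eqref{eq:smooth} for all $p$.

\paragraph{Conjugation.}
The inequality $\phi(y)\ge\ip y{x^*+p}-\phi^*(x^*+p)$ and \eqref{eq:smooth} give $\D(y,x)\ge\ip{y-x}p-\frac12\|p\|_*^2$. Taking the supremum over $p$ gives (H1). \qed

\subsubsection{Proof of Proposition~\ref{prop:three}}\label{app:scalar}
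Take $G_0=1$ and $d_n=s_nG_n$, where the pairs $(s_n,\lambda_n)$ are bounded and independent across $n$. Then \eqref{eq:P} holds with $Y_n=0$ whenever $Es_n^2\le Es_n$.

\paragraph{Without (H1).} Take $\phi=x^2/6$ and $s_n=\lambda_n=1$. This is example \eqref{eq:first}.

\paragraph{Without (H2).} Take $\phi=x^2/2$, and let $(s_n,\lambda_n)$ be $(\frac12,\frac15)$ or $(-\frac15,1)$ with equal probability. Then $E(s_n^2-s_n)=-\frac1{200}$, and (H3) holds because $\lambda_n\le1$. The ratio $G_{n+1}/G_n$ is $\frac9{10}$ or $\frac65$. Since $\frac9{10}\cdot\frac65>1$, the strong law of large numbers gives $\log G_n\to\infty$ a.s.

\paragraph{Without (H3).} Take $\phi=x^2/2$, $s_n=1$ and $\lambda_n=3$. Then $\ell_n(0)=0$ and $G_n=(-2)^n$. \qed

\subsubsection{Proof of Proposition~\ref{prop:rest}}
In (a)--(e) we take $\lambda_n=1$, so that (H3) holds and (H2) coincides with \eqref{eq:P}. In (a), (b), (d) and (e), $X$ is the Euclidean plane, $Z=\{0\}$, and (H1) is clear from the Hessian of $\phi$.

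\paragraph{(a) The norm can increase.}
Let $\phi(x)=\frac12(x_1^2+4x_2^2)$, $G_0=(0,2)$, $u_0^*=(1,1)$ and $\eta_0=0$, with $d_n=0$ afterwards. Then $G_1=(-1,\frac74)$, so $\|G_1\|^2=\frac{65}{16}>4$.

\paragraph{A construction for (b)--(e).}
Let $(p_n)$ be a sequence in $X^*$, possibly random, along which $\phi^*$ is constant. Suppose that $d_n=p_n-p_{n+1}$ vanishes on $Z$, and that $\|d_n\|_*\le t_n$ for a deterministic square-summable sequence $(t_n)$. Put $G_n=(\nabla\phi)^{-1}(p_n)$, and suppose $G_0\in L^2$. Since $G_n\in\partial\phi^*(p_n)$, we have $\ip{G_n}{d_n}\ge\phi^*(p_n)-\phi^*(p_{n+1})=0$. Hence $(G_n)$ is a run satisfying \eqref{eq:P} with $Y_n=t_n^2$.

\paragraph{(b) The norm can oscillate.}
With $\phi$ as in (a), let $\theta_n=\log(n+1)$, $p_n=(\cos\theta_n,2\sin\theta_n)$ and $t_n=2/(n+1)$. Then $\phi^*(p_n)=\frac12$ and $G_n=(\cos\theta_n,\frac12\sin\theta_n)$. Both $1$ and $\frac12$ are cluster values of $\|G_n\|$.

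\paragraph{(c) Weak convergence can fail.}
On $X=L^{4/3}[0,1]$ let $\phi=\frac32\|\cdot\|_{4/3}^2$, and let $Z$ be the set of constant functions. Then $\phi^*=\frac16\|\cdot\|_4^2$ and $\nabla\phi^*(p)=p^3/(3\|p\|_4^2)$ for $p\neq0$. The second derivative of $\phi^*$ at $p\ne0$ in the direction $h$ is
\[
\|p\|_4^{-2}\int p^2h^2-\tfrac23\|p\|_4^{-6}\Big(\int p^3h\Big)^2\le\|h\|_4^2 ,
\]
and $\phi^*$ is quadratic on lines through $0$. So \eqref{eq:smooth} holds for all $p$, and (H1) follows by conjugation as above.

Regard $[0,1]$ as a probability space, and choose independent functions $f_1,f_2,\dots$ on it with $\int f_k=0$ and $\|f_k\|_4=1$ as follows. For even $k$, $f_k=\pm1$ with equal probability. For odd $k$, $6^{1/4}f_k$ equals $2$ with probability $\frac13$ and $-1$ with probability $\frac23$. For $t\in[0,1]$ set
\[
\gamma(k+t)=\frac{(1-t)f_k+tf_{k+1}}{\|(1-t)f_k+tf_{k+1}\|_4}.
\]
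Conditioning on $f_k$ or on $f_{k+1}$ shows that the denominator is at least $\max(t,1-t)\ge\frac12$. Hence $\gamma$ is $8$-Lipschitz. Let $(p_n)$ follow $\gamma$, crossing $[k,k+1]$ in $k^2$ equal parameter steps. The construction applies with $t_n=8/k^2$ on the $k$th block, and $G_n=p_n^3/3$.

For each $k$, all but finitely many $G_n$ lie in the weakly closed subspace of $\sigma(f_j:j\ge k)$-measurable functions. By Kolmogorov's zero--one law, every weak cluster point is therefore constant, so $\mathfrak W(G_n)\subset Z$. However, when $p_n=f_k$, the integral $\int G_n$ equals $0$ for even $k$ and $\frac23\,6^{-3/4}$ for odd $k$. So $(G_n)$ has no weak limit.

\paragraph{(d) The $L^2$ norms can be unbounded.}
Let $\phi(x)=\frac12\|x\|^2+\frac14x_2^4$, so that $\phi^*(\nabla\phi(x))=\frac12\|x\|^2+\frac34x_2^4$. Let $G_0=(0,\zeta)$, where $\zeta\in L^2\setminus L^4$ takes positive integer values, and put $G=((\zeta^2+\frac32\zeta^4)^{1/2},0)$. The points $\nabla\phi(G_0)$ and $\nabla\phi(G)$ lie on one smooth closed level curve of $\phi^*$. Move $p_n$ along it from the first point to the second by arcs of length $t_n=1/(n+1)$, shortening the last arc and then stopping. For every outcome, $G_n=G$ eventually. Since $G\notin L^2$, Fatou's lemma gives $\|G_n\|_{L^2}\to\infty$.

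\paragraph{(e) Convergence in $L^1$ need not be almost sure.}
Let $\phi=\frac12\|\cdot\|^2$ and $G_0=(1,0)$. Take independent events $A_k$ with $P(A_k)=1/k$, and split time into consecutive blocks of lengths $k^2$, $k\ge2$. During block $k$, let $G_n=p_n$ go once around the unit circle in equal steps if $A_k$ occurs, and stay at $G_0$ otherwise. The construction applies with $t_n=2\pi/k^2$, and $E\|G_n-G_0\|\le2/k$ on block $k$. By the second Borel--Cantelli lemma, infinitely many circuits occur a.s.

\paragraph{(f) The pathwise series can diverge.}
Use the setting of Appendix~\ref{app:scalar} with $\phi=x^2/2$, and write $t=(n+4)^{-1/2}$. Take all the variables $\lambda_n\in\{3,t\}$ and $s_n\in\{\frac23,-t\}$ independent, with
\[
P(\lambda_n=3)=\frac{t(2-t)}{3+t(2-t)},\qquad P(s_n=\tfrac23)=\frac{t+t^2}{\frac29+t+t^2}.
\]
Both probabilities are of exact order $t$, and they are chosen so that $E\lambda_n^2=2E\lambda_n$ and $Es_n^2=Es_n$. Hence \eqref{eq:P}, (H2) and (H3) hold with $Y_n=0$.

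We have $G_{n+1}^2=(1+w_n)G_n^2$, where $w_n=\lambda_ns_n(\lambda_ns_n-2)>-1$ and $Ew_n=0$. The variable $w_n$ vanishes at $(\lambda_n,s_n)=(3,\frac23)$ and is $O(t^2)$ at $(t,-t)$. In the other two cases, which have probability $O(t)$, it is $O(t)$. Thus $Ew_n^2=O(t^3)$ is summable. It follows that $\sum w_n$ and $\sum w_n^2$ converge a.s., so $G_n^2$ has a positive limit a.s. Also $(G_n^2)$ is an $L^2$-bounded martingale, so $V=\sup_nG_n^2$ is integrable by Doob's inequality.

The independent events $[\lambda_n=3,\ s_n=\frac23]$ have probabilities of order $1/n$, so infinitely many of them occur a.s. On each of them $\xi_n=-\frac23G_n^2$. Hence $S_N=\sum_{n<N}\xi_n$ diverges a.s.

On the other hand, $(S_N)$ is a martingale for the filtration generated by the past samples, and $|\xi_n|\le V$. Stopped when it first exceeds $c\in\mathbb N$, it is bounded above by $c+V$ and therefore converges a.s. So $[\sup_NS_N\le c]$ is null for every $c$, as claimed. The conclusion is the same for the descent term $U_n\|u_n^*\|_*^2$ used in the proofs of \cite{Z}, which equals $2\Theta_n$ in this example. \qed

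\end{document}
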